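# An elementary proof of the uniform risk bound for query-dependent ranking

Claude

*Autonomous unpublished manuscript*

**Abstract:** Query-dependent ranking fits a separate ranking function to each query by giving kernel weights to the training queries. Dai and Wang (2019) bounded its excess mis-ranking error uniformly over queries, using the metric entropy of the Gaussian reproducing kernel Hilbert space and a tail inequality for empirical processes. This paper gives a short, self-contained proof of their theorem. Treating the margin of the hinge loss as an extra coordinate makes the loss positively homogeneous, so that a single random variable per query controls all ranking functions. Its tail is bounded by two-point inequalities, and Fubini's theorem makes the bound uniform in the query. No covering number, chaining argument or preliminary bound on the estimator is needed. The proof holds for every sample size and also yields a faster rate of convergence.

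**MSC 2020 subject classifications:** Primary 62F07, 62G20; secondary 62H30.

**Keywords and phrases:** Excess risk, hinge loss, kernel smoothing, positive homogeneity, ranking.

## 1. Introduction

A search engine has to order the documents retrieved for a query, and the features that make a document relevant change from one query to another. Geng et al. [7] therefore trained a ranking function on the nearest neighbors of the target query. Dai and Wang [5] replaced the neighbors by general smoothing weights. Their main result [5, Theorem 1] bounds the excess mis-ranking error simultaneously for all queries whose density exceeds a given level, including queries not seen in training.

The related theory falls into two groups. The first treats a single ranking function, by means of U-processes [4], query-level stability [10] or Rademacher averages [3]. The second treats weighted risk minimization. For example, Ganti and Gray [6] analyze kernel-weighted linear support vector machines at a fixed target point through stability. Brock and Nagler [2] obtain bounds uniform over a class of weights, under a Bernstein condition, through peeling and covering.

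To our knowledge, the only existing proof of the Dai–Wang theorem is the original one. It first confines the estimator to a ball of growing radius in a reproducing kernel Hilbert space (RKHS), and bounds the smoothing bias over that ball. It then combines an entropy estimate for the Gaussian RKHS [16] with a covering of the query set, and applies a tail inequality for empirical processes [14, Theorem 2.14.10]. Both imported results have substantial proofs of their own.

The present proof replaces these steps by two observations. First, the hinge loss is positively homogeneous once its margin is regarded as a variable. The estimation error can then be absorbed into the penalty, and the estimator never has to be confined to a ball. Second, a large deviation at one query forces a large deviation on a small cube of queries. Markov's inequality rules this out, so the query set never has to be covered. What remains is a tail bound at one fixed query, which we prove directly. The only outside tools are Taylor's formula, Fubini's theorem, and the inequalities of Cauchy–Schwarz, Jensen and Markov.

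Several ingredients are classical, and are proved here in the special form needed. Lemma 1 is Zhang's comparison inequality [15] with the usual clipping [13]. The fixed-query bound follows the symmetrization and contraction scheme of [1, 11], carried out inside an exponential as in Golowich, Rakhlin and Shamir [8], who also exploit the homogeneity of the positive part. The hyperbolic cosine argument is due to Pinelis [12], and the convexity argument for averaging over document pairs goes back to Hoeffding [9]. Controlling the supremum of a Lipschitz function by an integral is likewise a familiar device. Our contribution is the reduction of the theorem to these elementary facts.

Section 2 recalls the ranking metric, and Section 3 gives the estimator and its homogeneous form. Section 4 states the assumptions and the theorem. Section 5 concludes, and all proofs are in the Appendix.

## 2. Ranking metrics

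Let the query $Q\in\mathbb R^p$ have density $\phi_Q$. A retrieved document and its relevance score form $Z=(D,Y)\in\mathcal D\times\mathbb R$, where $\mathcal D\subset\mathbb R^b$. Given $Q=q$, the observations $Z$ and $Z'$ are independent with density $\phi(z|q)$, taken with respect to Lebesgue measure or any other fixed $\sigma$-finite measure $dz$. Write $\mathbb E_q$ for expectation given $Q=q$, and set
$$X=(D,D'),\qquad S=\operatorname{sign}(Y-Y'),\qquad m_q(x)=\mathbb E_q(S\mid X=x).$$

The mis-ranking error of a function $f$ at the query $q$ is
$$\mathrm{MRE}_q(f)=\tfrac12\big(1-\mathbb E_q[S\operatorname{sign}f(X)]\big).\tag{2.1}$$
This is the probability of ordering a pair incorrectly, with a tie counted as half an error. The two expressions for this error in [5, (2.2)] agree exactly when $Sf(X)\neq0$ almost surely, and both then equal (2.1).

The error is minimized by the ideal ranking function
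$$f_q^*=\operatorname{sign}(m_q),$$
whose values on $\{m_q=0\}$ may be chosen freely in $[-1,1]$. In the absence of tied scores this is $\operatorname{sign}\big(P(Y\ge Y'\mid Q=q,X=x)-1/2\big)$, the ideal function fixed in the Appendix of [5].

Let $L(u)=(1-u)_+$ be the hinge loss, and let $\bar f=\max(-1,\min(f,1))$.

**Lemma 1.** *For any $q$ and any measurable $f$, the function $g(Z,Z')=L(S\bar f(X))-L(Sf_q^*(X))$ satisfies*
$$|g|\le2,\qquad g\le L(Sf(X))-L(Sf_q^*(X)),\qquad \mathrm{MRE}_q(f)-\mathrm{MRE}_q(f_q^*)\le\mathbb E_q\,g.$$

Thus the smoothing bias will only be needed for bounded functions, however large the estimator may be.

## 3. Query-dependent ranking

### 3.1. The ranking formulation

The training set consists of $n$ independent copies $(Q_i,Z_{i1},\dots,Z_{iN})$ of a query with $N\ge2$ documents, distributed as in Section 2. Let $X_{ijl}$ and $S_{ijl}$ be the values of $X$ and $S$ for the pair $(Z_{ij},Z_{il})$. For a smoothing kernel $\mathcal W$ and a bandwidth $h>0$, the weight of $Q$ for the target query $q$ is
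$$\pi(Q,q)=h^{-p}\,\mathcal W\big(h^{-1}(Q-q)\big).$$

Let $\mathcal H_K$ be the RKHS of a Gaussian kernel $K$ on document pairs, with norm $\|\cdot\|$. We use only that $\mathcal H_K$ is separable and that $K$ is measurable with $K(x,x)\le1$. For $\lambda>0$, the estimator of [5] is
$$\hat f_q=\operatorname*{argmin}_{f\in\mathcal H_K}\ l_n^\pi(f,q)+\lambda\|f\|^2,\qquad
l_n^\pi(f,q)=\frac1n\sum_{i=1}^n\frac{\pi(Q_i,q)}{N(N-1)}\sum_{j\ne l}L\big(S_{ijl}f(X_{ijl})\big).\tag{3.1}$$
For fixed $f$, the mean of $l_n^\pi(f,q)$ is $l^\pi(f,q)=\mathbb E[\pi(Q,q)L(Sf(X))]$.

### 3.2. A homogeneous formulation

Consider $w=(a,f)$ in the Hilbert space $\mathbb R\times\mathcal H_K$, with $\|w\|^2=a^2+\|f\|^2$. Define
$$U(w,q)=\frac1n\sum_{i=1}^n\frac{\pi(Q_i,q)}{N(N-1)}\sum_{j\ne l}\big(a-S_{ijl}f(X_{ijl})\big)_+,\qquad
\Delta(q)=\sup_{\|w\|\le1}\big|U(w,q)-\mathbb EU(w,q)\big|.\tag{3.2}$$
Then $l_n^\pi(f,q)=U((1,f),q)$, and $U(tw,q)=tU(w,q)$ for $t\ge0$. Hence $\Delta(q)$ controls the deviation of the empirical loss on all of $\mathcal H_K$, which leads to a deterministic inequality.

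**Lemma 2.** *For every training set, every $q$ and every $f\in\mathcal H_K$,*
$$l^\pi(\hat f_q,q)-l^\pi(f,q)\le2\lambda(1+\|f\|^2)+\frac{\Delta(q)^2}{2\lambda}.$$

## 4. Asymptotic ranking theory

As in [5], the ideal ranking functions are assumed to belong to $\mathcal H_K$, and their norms enter the constant of the theorem through a bound $\|f_q^*\|\le B$. The other two assumptions of [5] are as follows, with $\partial_j$ denoting differentiation in the $j$-th coordinate of $q$.

**Assumption A.** The function $\phi_Q$ and its first two derivatives are bounded. For each $j$, the integrals $\int|\partial_j\phi(z|q)|\,dz$ and $\int|\partial_j^2\phi(z|q)|\,dz$ are bounded in $q$.

**Assumption B.** The kernel $\mathcal W\ge0$ is Lipschitz continuous, with $\int\mathcal W(u)\,du=1$, $\int u\,\mathcal W(u)\,du=0$ and $\int u^Tu\,\mathcal W(u)\,du<\infty$.

We have written out three conventions on which the proof in [5] relies tacitly. The bound $B$ is used there to absorb the last term of (6.3) into the constant. The absolute values in Assumption A are used in its Step 1. The nonnegativity of the kernel is used in its bound on the norm of the estimator.

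An integrable Lipschitz function is bounded. We may therefore fix $A\ge1$ that bounds $\mathcal W$, $\phi_Q$, and their Lipschitz constants for the norm $\|\cdot\|_\infty$ on $\mathbb R^p$. The letter $c$ denotes constants that depend only on $p$ and the bounds in Assumptions A and B, and may change from line to line. Let $\mathcal Q_\eta=\{q:\phi_Q(q)\ge\eta\}$. The next two lemmas bound the bias and the random error.

**Lemma 3.** *Under Assumptions A and B, for every $q$ and every measurable $g(Z,Z')$ with $|g|\le2$,*
$$\big|\mathbb E[\pi(Q,q)g]-\phi_Q(q)\,\mathbb E_q\,g\big|\le c\,h^{3/2}.$$

**Lemma 4.** *Under Assumptions A and B, let $h\le1$, $\delta\ge1$ and $\eta\ge2Ah^{p+3}$. With probability at least $1-\exp(-\delta^2)$,*
$$\sup_{q\in\mathcal Q_\eta}\Delta(q)\le c\left(h^{-p}\sqrt{\frac{\delta^2+\log(1/h)}{n}}+h^2\right).$$

The exponent $3/2$ in Lemma 3 suffices for the theorem. It avoids mixed derivatives of $\phi(z|q)$, about which Assumption A says nothing. In the following statement, $h$, $\lambda$ and $\delta$ may depend on $n$ in any way.

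**Theorem 1** (Dai and Wang [5]). *Under Assumptions A and B, there is a constant $C$, depending only on $p$, $B$ and the bounds in these assumptions, with the following property. For all $n\ge1$, all $h,\lambda,\eta>0$ and all $\delta\ge1$, with probability at least $1-\exp(-\delta^2)$,*
$$\sup_{q\in\mathcal Q_\eta}\big(\mathrm{MRE}_q(\hat f_q)-\mathrm{MRE}_q(f_q^*)\big)\le C\eta^{-1}\big(n^{-1/2}h^{-(p+1)}\lambda^{-1/2}\delta+\lambda^{-1/2}h^2+\lambda\big).\tag{4.1}$$

The range of $\delta$ is left unspecified in [5]. Any other positive lower bound on $\delta$ only changes $C$, and the remark at the end of the Appendix shows that some lower bound is necessary.

Taking $h=n^{-1/(6+2p)}$ and $\lambda=n^{-2/(9+3p)}$ in (4.1) recovers the rate $O_p(n^{-2/(9+3p)})$ of [5]. The proof gives somewhat more. It shows that, for every training set and every $q$,
$$\phi_Q(q)\big(\mathrm{MRE}_q(\hat f_q)-\mathrm{MRE}_q(f_q^*)\big)\le c\,h^{3/2}+2\lambda(1+\|f_q^*\|^2)+\frac{\Delta(q)^2}{2\lambda}.\tag{4.2}$$
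Fix $\eta$, and take $h=(\log n/n)^{1/(2p+3)}$ and $\lambda=h^{3/2}$. Lemma 4 gives $\sup_{q\in\mathcal Q_\eta}\Delta(q)^2=O_p(h^3)$, so (4.2) yields
$$\sup_{q\in\mathcal Q_\eta}\big(\mathrm{MRE}_q(\hat f_q)-\mathrm{MRE}_q(f_q^*)\big)=O_p\big((\log n/n)^{3/(6+4p)}\big).$$
This is faster than $n^{-2/(9+3p)}$ for every $p$.

## 5. Summary

The uniform risk bound for query-dependent ranking follows from the deterministic inequality (4.2) and a tail bound for $\Delta$. Homogeneity of the hinge loss removes the need to localize the estimator, and integration over the query removes the need for a covering. No smoothness of the Gaussian kernel is used, so the result holds for any bounded measurable kernel with a separable RKHS.

## Appendix: technical proofs

**Proof of Lemma 1.** The first two claims hold because $L(S\bar f)=\min(L(Sf),2)$ and $0\le L(Sf_q^*)\le2$. Since $L(u)=1-u$ on $[-1,1]$,
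$$\mathbb E_q\,g=\mathbb E_q\big(|m_q|-m_q\bar f\big),\qquad
\mathrm{MRE}_q(f)-\mathrm{MRE}_q(f_q^*)=\mathbb E_q\,\tfrac12\big(|m_q|-m_q\operatorname{sign}f\big).$$
Where $m_qf>0$, the first integrand is nonnegative and the second is zero. Elsewhere the first is at least $|m_q|$ and the second is at most $|m_q|$. □

**Proof of Lemma 2.** We suppress $q$. By homogeneity, every $f\in\mathcal H_K$ satisfies
$$|l_n^\pi(f)-l^\pi(f)|\le\Delta\sqrt{1+\|f\|^2}\le\lambda(1+\|f\|^2)+\frac{\Delta^2}{4\lambda}.$$
Apply this to $\hat f$, use the minimality in (3.1), and apply it again to $f$:
$$\begin{aligned}
l^\pi(\hat f)&\le l_n^\pi(\hat f)+\lambda(1+\|\hat f\|^2)+\frac{\Delta^2}{4\lambda}\\
&\le l_n^\pi(f)+\lambda(1+\|f\|^2)+\frac{\Delta^2}{4\lambda}
\le l^\pi(f)+2\lambda(1+\|f\|^2)+\frac{\Delta^2}{2\lambda}.\qquad\square
\end{aligned}$$

**Proof of Lemma 3.** Let $T(q)=\phi_Q(q)\mathbb E_q\,g=\int g\rho_q\,dz\,dz'$, where $\rho_q=\phi_Q(q)\phi(z|q)\phi(z'|q)$. By the product rule and Assumption A, the $L^1$ norms of $\partial_j\rho_q$ and $\partial_j^2\rho_q$ are bounded in $q$. Taylor's formula with integral remainder along the coordinate vector $e_j$, together with Fubini's theorem, gives
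$$|\partial_jT(q)|\le c,\qquad|T(q+se_j)-T(q)-s\,\partial_jT(q)|\le cs^2.$$
The first bound makes $T$ Lipschitz. Using the second at two points $q\ne q'$, we obtain
$$|\partial_jT(q)-\partial_jT(q')|\le c\big(s+\|q-q'\|_\infty/s\big)\quad\text{for all }s>0.$$
The choice $s=\|q-q'\|_\infty^{1/2}$ shows that $\nabla T$ is Hölder continuous of order $1/2$. Hence
$$|T(q+hu)-T(q)-h\,u^T\nabla T(q)|\le c\,h^{3/2}\|u\|_\infty^{3/2}\le c\,h^{3/2}(1+u^Tu).$$
Since $\mathbb E[\pi(Q,q)g]=\int\mathcal W(u)T(q+hu)\,du$, integrating against $\mathcal W$ and using Assumption B proves the lemma. □

**Proof of Lemma 4.** All suprema over $w$ are taken over the unit ball, and are measurable by separability.

*Step 1: a fixed query.* Fix $q$, a pair $j\ne l$ and $t>0$. The vectors
$$V_i=\pi(Q_i,q)\,\big(1,\,-S_{ijl}K(X_{ijl},\cdot)\big)\in\mathbb R\times\mathcal H_K,\qquad i=1,\dots,n,$$
are independent, with $\|V_i\|\le\kappa:=\sqrt2Ah^{-p}$. By the reproducing property,
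$$\pi(Q_i,q)\big(a-S_{ijl}f(X_{ijl})\big)_+=\langle w,V_i\rangle_+.$$
Set $R_{jl}=\sup_w\big|\sum_i(\langle w,V_i\rangle_+-\mathbb E\langle w,V_i\rangle_+)\big|$. Let $(V_i')$ be an independent copy of $(V_i)$, let $(\varepsilon_i)$ be independent fair signs, and put $v_i=2tV_i$. Then
$$\begin{aligned}
\mathbb Ee^{tR_{jl}}&\le\mathbb E\exp\Big(t\sup_w\Big|\sum_i\varepsilon_i\big(\langle w,V_i\rangle_+-\langle w,V_i'\rangle_+\big)\Big|\Big)\\
&\le\mathbb E\exp\Big(\sup_w\Big|\sum_i\varepsilon_i\langle w,v_i\rangle_+\Big|\Big)
\le2\,\mathbb E\exp\Big(\sup_w\sum_i\varepsilon_i\langle w,v_i\rangle_+\Big).
\end{aligned}\tag{6.1}$$
The first inequality uses Jensen's inequality and the symmetry of each difference. The second uses the triangle inequality and $e^{x+y}\le(e^{2x}+e^{2y})/2$. The third uses $e^{\max(x,y)}\le e^x+e^y$ and the symmetry of the signs.

We next remove the positive parts. For bounded functions $F$ and $u$ of $w$,
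$$e^{\sup(F+u_+)}+e^{\sup(F-u_+)}\le e^{\sup(F+u)}+e^{\sup(F-u)}.\tag{6.2}$$
Indeed, let $M_0=\sup F$ and $M_\pm=\sup(F\pm u)$, so that $2M_0\le M_++M_-$. The left side of (6.2) is at most $e^{\max(M_0,M_+)}+e^{\min(M_0,M_-)}$. This settles the case $M_+\ge M_0$. Otherwise the left side is at most $2e^{M_0}\le e^{M_+}+e^{M_-}$, by convexity.

Apply (6.2) to each $\varepsilon_i$ in turn, with $u=\langle w,v_i\rangle$ and all other random variables held fixed. Then (6.1) gives
$$\mathbb Ee^{tR_{jl}}\le2\,\mathbb E\exp\Big(\sup_w\Big\langle w,\sum_i\varepsilon_iv_i\Big\rangle\Big)\le4\,\mathbb E\cosh\Big\|\sum_i\varepsilon_iv_i\Big\|.\tag{6.3}$$

Any two vectors $x,v$ of a Hilbert space satisfy
$$\tfrac12\big(\cosh\|x+v\|+\cosh\|x-v\|\big)\le\cosh\|x\|\,\cosh\|v\|.\tag{6.4}$$
To see this, note that $y\mapsto\cosh\sqrt y$ is convex on $[0,\infty)$, since its power series has positive coefficients. As $\|x\pm v\|^2=\|x\|^2+\|v\|^2\pm2\langle x,v\rangle$, the left side of (6.4) is largest, for given norms, when $|\langle x,v\rangle|=\|x\|\|v\|$. In that case equality holds.

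Applying (6.4) to each sign in (6.3), and using $\cosh y\le e^{y^2/2}$, we get
$$\mathbb Ee^{tR_{jl}}\le4\cosh^n(2t\kappa)\le4e^{2nt^2\kappa^2}.$$
By (3.2), $n\Delta(q)$ is at most the average of the $R_{jl}$ over $j\ne l$. By convexity, the same bound therefore holds for $\mathbb Ee^{tn\Delta(q)}$. Markov's inequality with $t=s/(4\kappa^2)$ gives, for every $q$ and $s>0$,
$$\mathbb P\big(\Delta(q)>s\big)\le4\exp\Big(-\frac{nh^{2p}s^2}{16A^2}\Big).\tag{6.5}$$

*Step 2: all queries.* For $\|w\|\le1$, the positive parts in (3.2) are at most $\sqrt2$. The weights are Lipschitz in $q$ with constant $Ah^{-(p+1)}$. Hence $\Delta$ is Lipschitz with constant $3Ah^{-(p+1)}$.

Put $r=h^{p+3}$, and suppose that $\Delta(q_0)>s+3Ah^2$ for some $q_0\in\mathcal Q_\eta$. On the cube $\|q-q_0\|_\infty\le r$, we then have $\Delta(q)>s$ and $\phi_Q(q)\ge\eta-Ar\ge r$. Consequently
$$\int I\big(\Delta(q)>s\big)\,\phi_Q(q)\,dq\ge r^{p+1}.$$
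By Fubini's theorem, the expectation of this integral is at most the right side of (6.5). Markov's inequality therefore yields
$$\mathbb P\Big(\sup_{q\in\mathcal Q_\eta}\Delta(q)>s+3Ah^2\Big)\le4r^{-(p+1)}\exp\Big(-\frac{nh^{2p}s^2}{16A^2}\Big).$$
The right side equals $\exp(-\delta^2)$ when
$$s=4Ah^{-p}n^{-1/2}\big(\delta^2+\log4+(p+1)(p+3)\log(1/h)\big)^{1/2}.$$
Since $\delta\ge1$ and $h\le1$, this proves the lemma. □

**Proof of Theorem 1.** Hold the training set and $q$ fixed, and let $g$ be the function of Lemma 1 for $f=\hat f_q$. Lemmas 1 and 3, with $\pi\ge0$, give
$$\phi_Q(q)\big(\mathrm{MRE}_q(\hat f_q)-\mathrm{MRE}_q(f_q^*)\big)\le c\,h^{3/2}+\mathbb E[\pi(Q,q)g]\le c\,h^{3/2}+l^\pi(\hat f_q,q)-l^\pi(f_q^*,q).$$
Lemma 2 with $f=f_q^*$ now proves (4.2).

Write
$$\beta=n^{-1/2}h^{-(p+1)}\lambda^{-1/2}\delta+\lambda^{-1/2}h^2+\lambda,$$
and take $C\ge2A$. The excess error lies in $[0,1]$, and $\mathcal Q_\eta$ is empty for $\eta>A$. There is thus nothing to prove unless $2A\beta\le\eta\le A$. In that case
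$$\beta\le\tfrac12,\qquad h^2=(\lambda^{-1/2}h^2)\,\lambda^{1/2}\le\beta^{3/2},$$
so that $h<1$ and $h^{p+3}\le h^{3/2}\le\beta$. In particular, Lemma 4 applies. Since $\delta^2+\log(1/h)\le\delta^2h^{-2}$, it shows that, with probability at least $1-\exp(-\delta^2)$,
$$\sup_{q\in\mathcal Q_\eta}\Delta(q)\le c\big(n^{-1/2}h^{-(p+1)}\delta+h^2\big)\le c\,\lambda^{1/2}\beta.$$
On this event, (4.2) gives, for all $q\in\mathcal Q_\eta$,
$$\eta\big(\mathrm{MRE}_q(\hat f_q)-\mathrm{MRE}_q(f_q^*)\big)\le c\beta+2(1+B^2)\beta+c\beta^2\le C\beta,$$
once $C$ is large enough in terms of $c$ and $B$. This is (4.1). □

**Remark on the range of $\delta$.** Theorem 1 fails if $\delta$ may tend to zero arbitrarily fast. Let $\mathcal W$ have compact support, let $Q$ be standard normal, and fix $0<\eta<\phi_Q(0)$. Independently of $Q$, let $D$ be uniform on $\mathcal D=\{0,1\}$, and let $Y$ given $D$ be uniform on $[D,D+1]$. All the assumptions hold, with $f_q^*(d,d')=\operatorname{sign}(d-d')$.

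Take $h=\lambda=n^{-2}$ and $\delta=h^{p+2}$, so that the right side of (4.1) tends to zero. The target queries for which some weight is positive occupy a volume $O(nh^p)\to0$. For large $n$, every training set therefore leaves some $q\in\mathcal Q_\eta$ with $\hat f_q=0$. The excess error at that query is $1/4$, so (4.1) holds with probability zero.
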